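# Noninteracting fermions at the top of a barrier: random matrix temperatures of the inverted parabola kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverted parabola kernel, which describes noninteracting fermions in one dimension near the top of a barrier of frequency $\omega$. We ask at which temperatures it has the integrable (Christoffel–Darboux) structure of random matrix theory. We prove that it has this structure, in some coordinate, if and only if $T=\hbar\omega/(\pi k)$ with $k=1,2,\dots$. For $k=1$ the fermion positions are distributed as the eigenvalues of a random normal matrix with spectrum on a lemniscate, in the scaling limit along one branch through the node. At this temperature the probability of a hole $[-L,L]$ is a product of two Painlevé V tau functions. Finally, for every fixed $T>0$ and chemical potential, we obtain the large $L$ expansion of this probability, including the constant term.

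## I. Introduction

The positions of trapped noninteracting fermions form a determinantal point process. In the ground state its local kernels are often those of random matrix theory (RMT), such as the sine, Airy and Bessel kernels [1]. Multiplied by $x-y$, each of these becomes a finite sum of products $a_j(x)b_j(y)$. This *integrable* form [2] underlies the Painlevé equations for hole probabilities [3].

At nonzero temperature the finite sum is in general replaced by an integral, and the Painlevé equations by integro-differential equations [1,2,4]. Large holes are then harder to analyze. Recent work treats the homogeneous gas [5] and the Bessel kernel [6].

Smith, Dean, Le Doussal, Majumdar and Schehr [7] introduced the inverted parabola (IP) kernel, and its thermal version, to describe two Fermi gases merging over a barrier. They asked whether it is related to RMT and whether its hole probability obeys a differential equation. A barrier, however, has an intrinsic temperature scale $\hbar\omega$, which is visible in its transmission coefficient [8]. This suggests a different question: *at which temperatures* is the IP kernel of random matrix type?

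We show that it is integrable exactly at $T=\hbar\omega/(\pi k)$, with $k$ a positive integer. Thus the structure is absent in the ground state and appears on heating. At the highest of these temperatures we identify the random matrix. We also find the large hole asymptotics at every positive temperature.

The closest earlier result that we know is due to Eisler [9]. He showed that the sine kernel restricted to a half-line is a Fermi function of a second order differential operator. After a change of variable, this is our Eq. (6) with $k=1$ and $\nu=\mu=0$, whereas the barrier requires $\nu=\pm\frac12$. The inverted oscillator also defines the $c=1$ matrix model. Its *free energy* is known at all temperatures [10], and is related to the Penner matrix model at $T=\hbar\omega/2\pi$ [11]. Our results concern the particle positions. We will meet the Hua–Pickrell kernel [12,13], whose connection with Painlevé V is due to Witte and Forrester and to Borodin and Deift [14].

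In Section II we define the kernel and state the results. The integrable temperatures are determined in Section III, and the matrix model is constructed in Section IV. Section V treats the hole probability, and Section VI contains some checks and open questions. Two asymptotic calculations are given in the Appendices.

## II. The model, the scales, and the main results

### A. The kernel

For the barrier $V_0-\frac12m\omega^2x^2$, we measure energies from $V_0$ in units of $\hbar\omega$, and lengths in units of $\sqrt{\hbar/2m\omega}$. The thermal IP kernel $K(x,y)$ is the kernel of $f(H)$, where

$$
H=-\partial_x^2-\frac{x^2}{4},\qquad f(E)=\frac1{1+e^{\beta(E-\mu)}},\qquad \beta=\frac{\hbar\omega}{T}. \tag{1}
$$

For $\beta=\infty$ we take $f(E)=\Theta(\mu-E)$. In the notation of [7], $x=2^{3/4}X$, $\mu=\tilde\mu_1$ and $\beta=\sqrt2\,b$. All our statements concern this limiting kernel.

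We label even states by $\nu=-\frac12$ and odd states by $\nu=\frac12$. On the half-line, the eigenfunctions and spectral densities are [7,15]

$$
\phi^\nu_E(x)=x^{\nu+\frac12}e^{-ix^2/4}\,{}_1F_1\!\Big(\tfrac{1+\nu+iE}2;1+\nu;\tfrac{ix^2}2\Big),\qquad
\rho_\nu(E)=\frac{e^{\pi E/2}\,\Gamma(\frac{1+\nu+iE}2)\Gamma(\frac{1+\nu-iE}2)}{2^{\nu+2}\pi\,\Gamma(1+\nu)^2}. \tag{2}
$$

Hence

$$
K=\tfrac12\big(K_{-1/2}+K_{1/2}\big),\qquad K_\nu(x,y)=\int_{\mathbb R} f(E)\rho_\nu(E)\,\phi^\nu_E(x)\phi^\nu_E(y)\,dE. \tag{3}
$$

The weight $f\rho_\nu$ decays exponentially at both ends, and $\phi_E^\nu(x)=O(e^{C\sqrt{|E|}})$ for $x$ in a compact subset of $\mathbb C$. So these kernels are entire, and we may differentiate under the integral.

We write $a\wedge b=a(x)b(y)-b(x)a(y)$, and define

$$
r_\nu(z)=\frac{e^{\pi z/2}\,\Gamma(1+\frac{\nu+iz}2)\Gamma(1+\frac{\nu-iz}2)}{2^{\nu+1}\pi\,\Gamma(1+\nu)^2}. \tag{4}
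$$

The probability that $[-L,L]$ is empty factorizes over parity:

$$
\mathcal P(L)=e^{u_{-1/2}(L)+u_{1/2}(L)},\qquad u_\nu(L)=\ln\det(1-K_\nu)_{L^2(0,L)}. \tag{5}
$$

### B. Main results

Let $\varphi$ be a smooth nonconstant function, possibly complex, on an open interval $I$. We call $K$ *integrable in the coordinate $\varphi$* if $[\varphi(x)-\varphi(y)]K(x,y)$ has finite rank on $I\times I$, that is, if it is a finite sum of products $a_j(x)b_j(y)$. The chemical potential $\mu\in\mathbb R$ is arbitrary throughout.

**Result 1 (integrable temperatures).** *Let $0<\beta\le\infty$. The kernel is integrable in some coordinate, on some interval, if and only if $\beta=\pi k$ for a positive integer $k$. In that case*

$$
K_\nu(x,y)=\frac{2i}{k}\sum_{j=1}^k r_\nu(\mu_j)\,\frac{\phi^\nu_{\mu_j+i}\wedge\phi^\nu_{\mu_j-i}}{x^2-y^2},\qquad \mu_j=\mu+i\,\frac{2j-k-1}{k}. \tag{6}
$$

*It is integrable in the coordinate $x$ itself if and only if, in addition, $k$ is even.*

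Next consider Bernoulli's lemniscate

$$
\Lambda=\{z:\ 1+iz^2=e^{i\theta},\ 0\le\theta<2\pi\}.
$$

At its node $z=0$, one branch is tangent to the real axis ($\theta\to0$) and the other to the imaginary axis ($\theta\to2\pi$). Place $N=2n$ points on $\Lambda$ with the law

$$
\frac1{Z_N}\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^N e^{\mu(\pi-\theta_j)/2}\,|dz_j|. \tag{7}
$$

This is the eigenvalue law of a normal matrix model confined to $\Lambda$.

**Result 2 (the random matrix).** *Let $x$ be $\sqrt N$ times the signed arc length from the node along the real branch. As $N\to\infty$, the correlation functions of (7) in the variable $x$ converge locally uniformly to those of the IP gas with $\beta=\pi$ and chemical potential $\mu$. The imaginary branch gives the same gas with chemical potential $-\mu$.*

**Result 3 (Painlevé V).** *For $\beta=\pi$, put $\tau=L^2/4$ and $\sigma=\tau\,du_\nu/d\tau$. With dots denoting $d/d\tau$,*

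$$
(\tau\ddot\sigma)^2+4(\tau\dot\sigma-\sigma)\big(\tau\dot\sigma-\sigma+\dot\sigma^2+\mu\dot\sigma\big)=\tfrac14\dot\sigma^2, \tag{8}
$$

*and $\sigma\sim-r_\nu(\mu)(4\tau)^{1+\nu}/(2+2\nu)$ as $\tau\to0$. For every $\beta=\pi k$, the function $u_\nu$ obeys the finite system of ordinary differential equations (22), (23).*

**Result 4 (large holes).** *Fix $0<\beta<\infty$ and $\mu$, and set $\kappa=\pi/(\pi+\beta)$. As $L\to\infty$,*

$$
\ln\mathcal P(L)=-\frac{1-\kappa^2}{48}L^4-\frac{(1-\kappa)\mu}{2}L^2+\gamma\ln L+C+o(1), \tag{9}
$$

*where*

$$
\gamma=-\frac\beta\pi\Big(\mu^2+\frac1{12}\Big)-\frac{\pi}{3\beta}-\frac13,\qquad
C=\frac{Z'(0)}2+\Big(\gamma+\frac14\Big)\ln\kappa-\frac16\ln\frac{1-\kappa}2+2\zeta'(-1). \tag{10}
$$

*Here $\zeta$ is the Riemann zeta function, and $Z$ is the continuation from $\mathrm{Re}\,s>2$ of*

$$
Z(s)=\frac1{\Gamma(s)}\int_0^\infty\frac{t^{s-1}\cos(\mu t)\,dt}{\sinh(t/2)\sinh(\pi t/\beta)}. \tag{11}
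$$

## III. The integrable temperatures

Multiplication by $x$ or $x^2$ shifts the energy of the inverted oscillator by an imaginary amount. The kernel will turn out to be integrable exactly when this shift is a period of the Fermi function.

### A. A periodicity criterion

Let $\delta>0$, and let each of $a_z,b_z$ be one of the families $\phi_z^{\pm1/2}$. Let $r\not\equiv0$ be analytic near the strip $|\mathrm{Im}\,z|\le\delta$, and suppose that $|r(z)|\le C(1+|z|)^C\min(1,e^{\pi\,\mathrm{Re}\,z})$ in the strip. Define

$$
F(x,y)=\int_{\mathbb R} f(E)\big[\Omega(E+i\delta)-\Omega(E-i\delta)\big]dE,\qquad \Omega(z)=r(z)\,a_{z+i\delta}(x)\,b_{z-i\delta}(y). \tag{12}
$$

We claim that *$F$ has finite rank if and only if $\beta\delta=\pi k$ for a positive integer $k$.*

Suppose first that $\beta\delta=\pi k$. Then $f(z+i\delta)=f(z-i\delta)$, so $F$ is the clockwise integral of $f(z+i\delta)\Omega(z)$ around the strip. The first factor has $k$ poles there, each with residue $-1/\beta$. Therefore

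$$
F=\frac{2\pi i}\beta\sum_{j=1}^k\Omega\Big(\mu+\frac{i\pi(2j-k-1)}\beta\Big), \tag{13}
$$

which has finite rank.

Conversely, suppose that $F$ has finite rank. Since $H_xF=(H_y+2i\delta)F$, the finite dimensional span of the functions $F(\cdot,y)$ is invariant under $H$. Hence $p(H_x-i\delta)F=0$ for some polynomial $p\ne0$.

The operator $H_x-i\delta$ multiplies $\Omega(z)$ by $z$. We apply it $n$ more times and take the lowest Taylor coefficient at $x=y=0$. With $G_\pm(E)=f(E)\,(pr)(E\pm i\delta)$, this gives

$$
\int (E+i\delta)^nG_+(E)\,dE=\int (E-i\delta)^nG_-(E)\,dE,\qquad n\ge0.
$$

The functions $G_\pm$ decay exponentially. We may therefore multiply by $(-it)^n/n!$ and sum, for small $t$. The Fourier transforms $\hat G_\pm(t)=\int e^{-iEt}G_\pm\,dE$ then satisfy $\hat G_+=e^{-2\delta t}\hat G_-$, and by analyticity this holds for all real $t$.

It follows that $G(z)=\frac1{2\pi}\int e^{izt}\hat G_-(t)\,dt$ is analytic for $0<\mathrm{Im}\,z<2\delta$. Its $L^2$ boundary values are $G_-$ on the lower side and $G_+$ on the upper side. We now use boundary uniqueness for such functions.

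If $\beta=\infty$, then $G_-$ vanishes on a half-line. This forces $G\equiv0$, which is impossible because $G_-\not\equiv0$.

If $\beta<\infty$, the lower boundary value gives $G(z)=f(z)(pr)(z-i\delta)$ throughout the strip. The upper one then gives $f(E+2i\delta)=f(E)$. Thus $\beta\delta$ is a multiple of $\pi$, which proves the claim.

### B. The coordinates $x^2$ and $x$

From (2) and (4) we have $r_\nu(E\pm i)=[E\pm i(1+\nu)]\rho_\nu(E)$. The three-term recurrence of ${}_1F_1$ in its first parameter therefore reads

$$
(x^2+2E)\rho_\nu(E)\phi^\nu_E=r_\nu(E+i)\,\phi^\nu_{E+2i}+r_\nu(E-i)\,\phi^\nu_{E-2i}.
$$

Inserting this in (3), we find

$$
(x^2-y^2)K_\nu(x,y)=F(x,y)-F(y,x), \tag{14}
$$

where $F$ is (12) with $\delta=1$, $r=r_\nu$ and $a=b=\phi^\nu$. The required bound on $r$ follows from Stirling's formula. For $\beta=\pi k$, Eq. (13) now gives (6).

Conversely, suppose that $(x^2-y^2)K$ has finite rank on $I\times I$. Its large minors vanish there, and hence everywhere by analyticity. Taking the even part in $x$ shows that (14) has finite rank for $\nu=-\frac12$. Applying $H_x-H_y+2i$ to (14) gives $4iF$. By the criterion, $\beta=\pi k$.

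For the coordinate $x$, write $c_E=\phi_E^{-1/2}$, $s_E=\phi_E^{1/2}$ and $\rho=\rho_{1/2}$. The operators $\partial_x\pm ix/2$ shift the energy by $\mp i$. Comparing initial data at $x=0$, and using $\rho(E\pm i)=(E\pm\frac i2)\rho_{-1/2}(E)$, we obtain

$$
ix\,s_E=c_{E-i}-c_{E+i},\qquad ix\,\rho_{-1/2}(E)\,c_E=\rho(E+i)s_{E+i}-\rho(E-i)s_{E-i}.
$$

Consequently

$$
2i(x-y)K=\int f(E)\big[\Xi(E+\tfrac i2)-\Xi(E-\tfrac i2)\big]dE,\qquad
\Xi(z)=\sum_\pm\rho(z\pm\tfrac i2)\,s_{z\pm i/2}\wedge c_{z\mp i/2}. \tag{15}
$$

This is a sum of four terms, each of the form (12) with $\delta=\frac12$ or the transpose of such a term. Applying $H_x-H_y+i$ and taking the odd part in $x$ isolates one of them. So $(x-y)K$ has finite rank exactly when $\beta$ is a positive multiple of $2\pi$. For example, at $\beta=2\pi$ we get $K=\Xi(\mu)/[2(x-y)]$.

### C. Arbitrary coordinates

It remains to show that integrability in any coordinate $\varphi$ implies integrability in $x^2$. We shrink $I$ so that $\varphi'$ does not vanish on it.

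Let $\mathcal D$ be the set of differential operators $D$, with smooth coefficients on $I$, for which $[D,K]=(D_x-D_y^t)K$ has finite rank. Here $D^t$ is the formal transpose. The set $\mathcal D$ is an algebra, because

$$
[D_1D_2,K]=D_{1,x}[D_2,K]+D^t_{2,y}[D_1,K].
$$

If a nowhere vanishing function $g$ lies in $\mathcal D$, so does $1/g$, since $[1/g,K]=-[g,K]/(g(x)g(y))$.

By assumption $\varphi\in\mathcal D$. Also $H\in\mathcal D$, since $[H,K]=0$. Hence $\mathcal D$ contains, in turn,

$$
X=-\tfrac12[H,\varphi]=\varphi'\partial+\tfrac12\varphi'',\qquad \varphi'^2=[X,\varphi],\qquad \varphi''=\frac{[X,\varphi'^2]}{2\varphi'^2},\qquad Y=\varphi'\partial.
$$

It therefore contains $\partial^2=\varphi'^{-2}(Y^2-\varphi''Y)$, and finally $x^2=-4(H+\partial^2)$. This completes the proof of Result 1.

## IV. Random matrices on a lemniscate

The law (7) is determinantal. Its kernel $K_N$ is the reproducing kernel of the polynomials of degree less than $N$, multiplied by the square root of the weight in each argument.

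Put $v=1+iz^2=e^{i\theta}$. Each such polynomial can be written as $p_0(v)+zp_1(v)$ with $\deg p_0,\deg p_1<n$. The two terms are orthogonal, by the symmetry $z\to-z$. The same type of decomposition is used for two-dimensional lemniscate droplets in [16].

On each of the two lobes, $|z|^2=2\sin\frac\theta2$ and $|dz|=d\theta/(2|z|)$. Therefore

$$
K_N(z,z')=e^{\mu(2\pi-\theta-\theta')/4}\Big[k_n^{-1/2}(v,v')+z\bar z'\,k_n^{1/2}(v,v')\Big], \tag{16}
$$

where $k_n^\nu$ is the reproducing kernel of the polynomials of degree less than $n$ on the unit circle, for the weight

$$
(2\sin\tfrac\theta2)^\nu e^{\mu(\pi-\theta)/2}\,d\theta=(1-v)^\alpha(1-\bar v)^{\bar\alpha}\,d\theta,\qquad \alpha=\frac{\nu+i\mu}2 .
$$

This is the circular Jacobi weight, and we take its scaling limit as in [13]. The monic orthogonal polynomials and their reversals are known to be

$$
\Phi_n=\frac{(1+\nu)_n}{(1+\alpha)_n}\,{}_2F_1(-n,1+\alpha;1+\nu;1-v),\qquad
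\Phi_n^*=\frac{(1+\nu)_n}{(1+\bar\alpha)_n}\,{}_2F_1(-n,\alpha;1+\nu;1-v).
$$

Their squared norm is $h_n=2\pi\,n!\,\Gamma(n+1+\nu)/|\Gamma(n+1+\alpha)|^2$, which tends to $2\pi$. The Christoffel–Darboux formula is

$$
k_n^\nu(v,v')=\frac{\Phi_n^*(v)\overline{\Phi_n^*(v')}-\Phi_n(v)\overline{\Phi_n(v')}}{h_n(1-v\bar v')}. \tag{17}
$$

As $n\to\infty$, the prefactors of $\Phi_n$ and $\Phi_n^*$ have squared modulus asymptotic to $n^\nu|\Gamma(1+\alpha)|^2/\Gamma(1+\nu)^2$. Moreover ${}_2F_1(-n,a;b;1-e^{it/n})\to{}_1F_1(a;b;it)$, locally uniformly in complex $t$. By Cauchy's formula, the resulting limit of (17) is uniform also near the diagonal.

On the real branch, $\sqrt N z\to x$ and $n\theta\to x^2/2$. By (2), the limiting Kummer functions with $a=\alpha$ and $a=1+\alpha$ are those of $\phi^\nu_{\mu+i}$ and $\phi^\nu_{\mu-i}$. These two solutions are complex conjugates for real $x$. We obtain, locally uniformly,

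$$
e^{\pi\mu/2}\,\frac{(xy)^{\nu+1/2}}{N^{1+\nu}}\,k_n^\nu\ \longrightarrow\ e^{i(x^2-y^2)/4}\;i\,r_\nu(\mu)\,\frac{\phi^\nu_{\mu+i}\wedge\phi^\nu_{\mu-i}}{x^2-y^2}. \tag{18}
$$

By (6) with $k=1$, the right side equals $\frac12e^{i(x^2-y^2)/4}K_\nu(x,y)$. Summing over $\nu$ gives

$$
N^{-1/2}K_N\ \longrightarrow\ e^{i(x^2-y^2)/4}\,K(x,y)\qquad(\beta=\pi). \tag{19}
$$

The phase cancels in all determinants. The reflection $z\to i\bar z$ exchanges the two branches and sends $\theta$ to $2\pi-\theta$, hence $\mu$ to $-\mu$. This proves Result 2.

Equation (18) also identifies each parity sector at $\beta=\pi$. In the variable $x^2/2$, it is the Hua–Pickrell process [12,13] restricted to the positive half-line.

## V. The hole probability

### A. Differential equations at $\beta=\pi k$

We fix $\nu$ and omit it from $K_\nu$, $u_\nu$, $r_\nu$ and $\phi^\nu$ in this subsection. The operator $1-K$ is invertible on $L^2(0,L)$, because $K$ is compact there and $f<1$. Define $\chi_E(L)=[(1-K)^{-1}\phi_E](L)$. Equivalently,

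$$
\chi_E(x)=\phi_E(x)+\int_0^xA(x,y)\phi_E(y)\,dy,\qquad A(x,y)=K(x,y)+\int_0^xA(x,s)K(s,y)\,ds. \tag{20}
$$

The second equation is a Gelfand–Levitan equation, and $A(x,x)=-u'(x)$. Its use for hole probabilities goes back to Dyson [17].

Applying $H_x-H_y$ to $(x^2-y^2)K$ gives $-4(x\partial_x+y\partial_y+1)K$. Hence (6) implies

$$
(x\partial_x+y\partial_y+1)K=\frac1k\sum_{j=1}^kr(\mu_j)\big[\phi_{\mu_j+i}(x)\phi_{\mu_j-i}(y)+(x\leftrightarrow y)\big]. \tag{21}
$$

We rescale $(0,L)$ to $(0,1)$ and differentiate the determinant. By (21),

$$
Lu'=-\frac2k\sum_jr(\mu_j)\int_0^L\phi_{\mu_j+i}\,(1-K)^{-1}\phi_{\mu_j-i}\,dx .
$$

The $L$-derivative of each integral is the product of the two corresponding endpoint values $\chi$ [3]. Thus

$$
(Lu')'=-\frac2k\sum_{j=1}^kr(\mu_j)\,\chi_{\mu_j+i}\,\chi_{\mu_j-i}. \tag{22}
$$

The kernel $K$ satisfies $(H_x-H_y)K=0$ and the parity condition at the origin. The Gelfand–Levitan theorem [18] then states that $\chi_E$ solves the Schrödinger equation with the potential shifted by $2\frac d{dx}A(x,x)$:

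$$
\chi_E''=-\Big(\frac{L^2}4+E+2u''\Big)\chi_E,\qquad E=\mu_j\pm i. \tag{23}
$$

Equations (22) and (23) form a closed system for $2k+1$ functions.

Now let $k=1$. Put $\chi_\pm=\chi_{\mu\pm i}$, $p=\chi_+\chi_-$, $S=Lu'$ and $U=L^2/4+\mu+2u''$. By (22), $S'=-2r(\mu)p$. The Wronskian $W=\chi_+'\chi_--\chi_+\chi_-'$ vanishes at $L=0$ and satisfies $W'=-2ip$, so $W=iS/r(\mu)$. Equation (23) also gives $2pp''=p'^2-W^2-4Up^2$. Hence

$$
2S'S'''-S''^2-4S^2+4US'^2=0 .
$$

Let $\mathcal E$ be the left side of (8) minus its right side. After substituting $S=2\sigma$ and $\tau=L^2/4$ and multiplying by $\ddot\sigma/4$, the last equation becomes $\dot\sigma\dot{\mathcal E}-\ddot\sigma\mathcal E=0$. So $\mathcal E/\dot\sigma$ is constant.

We find the constant from the Fredholm series at small $\tau$, whose leading term follows from (21).

- In the odd sector, $\sigma$ is of exact order $\tau^{3/2}$, and $\mathcal E=O(\tau)$.
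- In the even sector, $\sigma=-a\sqrt\tau-2a^2\tau+O(\tau^{3/2})$ with $a=2r(\mu)$. The singular terms of $\mathcal E$ cancel, leaving $\mathcal E=O(1)$.

In both cases $\mathcal E/\dot\sigma\to0$, so $\mathcal E\equiv0$. This proves Result 3. In view of Section IV, Eq. (8) is the Painlevé V equation of [14] in our variables.

### B. Large holes at any positive temperature

The determinant of $1-K_\nu$ compares the spectral density $(1-f)\rho_\nu$ with $\rho_\nu$. As $E\to-\infty$, the first decays like $e^{(\pi+\beta)E}$ and the second like $e^{\pi E}$, up to powers. The first is therefore close to the spectral density of a flatter barrier,

$$
V_1(x)=(1-\kappa)\mu-\frac{\kappa^2x^2}4 .
$$

By scaling, the spectral density of $V_1$ at the energy $E=\mu+\kappa(\epsilon-\mu)$ is $\kappa^\nu\rho_\nu(\epsilon)$. Since $\beta\kappa=\pi(1-\kappa)$, the ratio of the two densities is

$$
e^{h_\nu(\epsilon)}=\frac{\rho_\nu(\mu+\kappa(\epsilon-\mu))}{\kappa^\nu\rho_\nu(\epsilon)\,\big[1+e^{-\pi(1-\kappa)(\epsilon-\mu)}\big]}. \tag{24}
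$$

To find the Fourier representation of $h_\nu$, we use the standard integrals

$$
(\ln\rho_\nu)''(E)=-\int_0^\infty\frac{te^{-\nu t}\cos Et}{\sinh t}\,dt,\qquad
\partial_E^2\ln(1+e^{-bE})=\int_0^\infty\frac{t\cos Et}{\sinh(\pi t/b)}\,dt.
$$

With $\eta_\nu(t)=e^{-(\nu-i\mu)t}/\sinh t$, they give

$$
h_\nu(\epsilon)=\mathrm{Re}\int_0^\infty q_\nu(t)e^{i\epsilon t}dt,\qquad
q_\nu(t)=\frac{e^{-i\mu t}}t\Big[\eta_\nu\Big(\frac t\kappa\Big)+\frac1{\sinh\frac t{1-\kappa}}-\eta_\nu(t)\Big]. \tag{25}
$$

Indeed, both sides have the same second derivative, and both vanish as $\epsilon\to+\infty$. The function $q_\nu$ is smooth at $t=0$, with

$$
q_\nu(0)=\frac\beta\pi\Big[\frac{(\nu-i\mu)^2}2-\frac16\Big]-\frac1{6(1-\kappa)},\qquad q_{-1/2}(0)+q_{1/2}(0)=\gamma. \tag{26}
$$

At large $t$, it is $O(e^{-t/2})$ together with its derivatives. In particular $h_\nu(\epsilon)=O(1/|\epsilon|)$.

Set $\ell=\sqrt\kappa L$. In the sector $\nu$, let $P$ be the projector on $(0,\ell)$, and write $\mathsf T(a)=Pa(H)P$, acting on $L^2(0,\ell)$. For bounded $x$, the product $\rho_\nu(E)\phi_E^\nu(x)^2$ is $O(E^{-1/2})$ as $E\to+\infty$, and is exponentially small as $E\to-\infty$. Thus $P(1+|H|)^{-1/2}$ is Hilbert–Schmidt, and $\mathsf T(a)$ is trace class whenever $|a(E)|\le C/(1+|E|)$.

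The regular solutions for the two potentials are related by a transformation operator [18]: $\phi_E=(1+\mathcal V)\phi_E^{(1)}$. Here $\mathcal V$ is a Volterra operator, independent of $E$. Its kernel is real and continuous on $y\le x$, and

$$
\mathcal V(x,x)=\frac12\int_0^x\Big[-\frac{y^2}4-V_1(y)\Big]dy.
$$

Parseval's identity for the two potentials then gives, on $L^2(0,L)$,

$$
1-K_\nu=(1+\mathcal V)\,\tilde{\mathsf T}\,(1+\mathcal V^*),
$$

where $\tilde{\mathsf T}$ is $\mathsf T(e^{h_\nu})$ rescaled from $(0,\ell)$ to $(0,L)$.

The operators $K_\nu$, $\tilde{\mathsf T}-1$ and $\mathcal V\mathcal V^*$ are trace class, so $\mathcal V+\mathcal V^*$ is trace class too. Its kernel is continuous, and its trace is $\int_0^L\mathcal V(x,x)dx$. A Volterra operator has regularized determinant $\det_2(1+\mathcal V)=1$. Hence $\det[(1+\mathcal V)(1+\mathcal V^*)]=e^{\mathrm{Tr}(\mathcal V+\mathcal V^*)}$, and we obtain the exact identity

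$$
u_\nu(L)=-\frac{1-\kappa^2}{96}L^4-\frac{(1-\kappa)\mu}4L^2+\ln\det\mathsf T(e^{h_\nu}). \tag{27}
$$

The remaining determinant obeys a strong Szegő theorem, proved in Appendix A:

$$
\ln\det\mathsf T(e^{h_\nu})=\mathrm{Tr}\,\mathsf T(h_\nu)+\frac14\int_0^\infty t\,|q_\nu(t)|^2dt+o(1). \tag{28}
$$

In Appendix B we show that the sum of (28) over $\nu=\pm\frac12$ is $\gamma\ln L+C+o(1)$. Together with (27), this proves Result 4.

## VI. Discussion and conclusion

### A. Checks

The following consistency checks are independent of the proofs.

At $\beta=\pi$, formal differentiation of (27) and (28) gives $\sigma\simeq-\tau^2/4-\mu\tau/2-(\mu^2+\frac34)/4$. These are the terms that Eq. (8) requires at large $\tau$.

For small $\beta$, the leading term of (9) becomes $-\beta L^4/(24\pi)$. This is $-\beta$ times the integral over the hole of the local Fermi pressure $|x|^3/(12\pi)$.

Finally, set formally $\nu=\mu=0$ and $\beta=\pi$, which is the sine kernel case of [9]. With $s=L^2/8$, Eqs. (27), (28) and (B1) give

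$$
-\frac{s^2}2-\frac14\ln s+\frac1{12}\ln2+3\zeta'(-1).
$$

This is Dyson's expansion [17], including its constant.

### B. Conclusion

The thermal IP kernel is integrable exactly at $T=\hbar\omega/(\pi k)$. At $T=\hbar\omega/\pi$, the gas is the limit of one branch of a process whose kernel is a projector. In this sense its thermal fluctuations come from ignoring the other branch of the lemniscate.

The negative part of Result 1 concerns the finite rank structure only. It does not exclude matrix models of other kinds, such as matrix quantum mechanics [10]. In fact $Z'(0)$ in (10) is, up to normalization, the regularized free energy of that model.

We have constructed a matrix ensemble only for $k=1$, and we do not know whether one exists for $k\ge2$. The expansion (9) holds at fixed $\beta$ and is singular as $\beta\to\infty$. The crossover to zero temperature is left open.

## Appendix A: A strong Szegő theorem for the inverted parabola

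We prove (28) by adapting the Wiener–Hopf method for Toeplitz determinants [19]. We omit the index $\nu$, and write $Q=1-P$ and $R(z)=(H-z)^{-1}$.

### 1. Action of the resolvent near the cut

For nonreal $w$, let $\phi_w$ be the regular solution, and let $\psi_w$ be the solution that is square integrable at infinity. In this Appendix both are normalized to 1 at $x=\ell$.

At large $x$ there is a basis of solutions with the differentiable asymptotics $x^{-1/2\pm iw}e^{\pm ix^2/4}$. The function $\psi_w$ is the smaller one. The function $\phi_w$ contains the larger one, since $H$ has no nonreal eigenvalue. With $\varepsilon=\mathrm{sgn}\,\mathrm{Im}\,w$, we therefore have, as $\ell\to\infty$,

$$
\psi_w'(\ell)\sim\frac{i\varepsilon\ell}2,\qquad \phi_w'(\ell)\sim-\frac{i\varepsilon\ell}2,\qquad \|Q\psi_w\|^2\sim\|P\phi_w\|^2\sim\frac\ell{2|\mathrm{Im}\,w|}. \tag{A1}
$$

The norms follow from the derivatives by Green's identity.

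Fix $z$ with $\mathrm{Im}\,z>0$. For $w\ne z$,

$$
R(w)Q\psi_z=\frac{Q\psi_z-(1-B)Q\psi_w+B\,P\phi_w}{z-w},\qquad B=\frac{\psi_z'(\ell)-\psi_w'(\ell)}{\phi_w'(\ell)-\psi_w'(\ell)}. \tag{A2}
$$

To verify this, note that the numerator is $C^1$ at $x=\ell$, and apply $H-w$. By (A1), $B\to0$ if $\mathrm{Im}\,w>0$, and $B\to1$ if $\mathrm{Im}\,w<0$.

Let $\mathcal A_+$ (respectively $\mathcal A_-$) be the algebra of functions analytic in the upper (respectively lower) half-plane and continuous on its closure, including infinity. Put $\xi=Q\psi_z/\|Q\psi_z\|$. Then

$$
\|Pa(H)\xi\|\to0\quad(a\in\mathcal A_-),\qquad \|Qa(H)\xi-a(z)\xi\|\to0\quad(a\in\mathcal A_+). \tag{A3}
$$

These limits are trivial for constants, and follow from (A2) for $a(E)=1/(E-w)$. Such functions span uniformly dense subspaces of $\mathcal A_\pm$, which proves (A3).

### 2. The determinant

Write $h=h_++h_-$, where $h_+(E)=\frac12\int_0^\infty q(t)e^{iEt}dt$ and $h_-(E)=\overline{h_+(\bar E)}$. Two integrations by parts show that, in the half-plane $\mathrm{Im}\,E\le\frac14$, the function $h_-$ is a multiple of $1/(E-i)$ plus $O(|E|^{-2})$. Cauchy's formula then gives a finite complex measure $\mathfrak m$, supported in $\mathrm{Im}\,z\ge\frac14$, such that

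$$
h_-(E)=\int\frac{d\mathfrak m(z)}{E-z}\quad(E\in\mathbb R),\qquad\text{and hence}\qquad \overline{q(t)}=2i\int e^{izt}d\mathfrak m(z). \tag{A4}
$$

For $0\le\lambda\le1$, put $g_\pm=e^{\lambda h_\pm}\in\mathcal A_\pm$ and $g=g_+g_-$. Define $\Upsilon(\lambda)=\ln\det\mathsf T(g)-\lambda\,\mathrm{Tr}\,\mathsf T(h)$. Then

$$
\Upsilon'(\lambda)=\mathrm{Tr}\big[\mathsf T(g)^{-1}Pg(H)Qh(H)P\big]=2\,\mathrm{Re}\int J(z)\,d\mathfrak m(z),
$$

where $J(z)=\mathrm{Tr}[\mathsf T(g)^{-1}Pg(H)QR(z)P]$. We have used that the contributions of $h_+$ and $h_-$ are complex conjugates.

The operator $QR(z)P$ has rank one, and its range is spanned by $\xi$. Hence

$$
J(z)=\big\langle\xi,\,R(z)\,\mathsf T(g)^{-1}Pg(H)\xi\big\rangle,\qquad |J(z)|\le4e^{2\|h\|_\infty}.
$$

Consider the vector $v=g_+(z)\,g_+(H)^{-1}\xi$. By (A3), $Qv=\xi+o(1)$ and $Pg(H)v=g_+(z)Pg_-(H)\xi=o(1)$. Therefore $\mathsf T(g)Pv+Pg(H)\xi=o(1)$, which gives

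$$
\mathsf T(g)^{-1}Pg(H)\xi=-Pv+o(1)=\xi-v+o(1).
$$

It follows that $J(z)=\langle\xi,a(H)\xi\rangle+o(1)$, with

$$
a(E)=\frac{1-g_+(z)/g_+(E)}{E-z}\in\mathcal A_+ .
$$

By (A3) again, $J(z)\to a(z)=\lambda h_+'(z)$. Dominated convergence in $z$ and $\lambda$, followed by (A4), yields

$$
\Upsilon(1)\to\mathrm{Re}\int h_+'(z)\,d\mathfrak m(z)=\frac14\int_0^\infty t\,|q(t)|^2dt .
$$

This is Eq. (28).

## Appendix B: The trace and the constant term

For $t>0$, Mehler's formula on the full line gives

$$
e^{itH}(x,\pm x)=\frac{e^{i\pi/4}}{\sqrt{4\pi\sinh t}}\exp\Big[-\frac{ix^2}2\Big(\tanh\frac t2\Big)^{\pm1}\Big].
$$

In the sector $\nu$, the diagonal of the half-line propagator is $e^{itH}(x,x)-2\nu\,e^{itH}(x,-x)$. Let $\Phi(y)=\mathrm{erf}\sqrt{iy}$, which is bounded for $y>0$ and tends to 1 at infinity. Inserting (25), where the integrals converge absolutely, we get

$$
\mathrm{Tr}\,\mathsf T(h_\nu)=\mathrm{Re}\int_0^\infty q_\nu(t)\left[\frac{\Phi(\frac{\ell^2}2\tanh\frac t2)}{4\sinh\frac t2}-2\nu\,\frac{\Phi(\frac{\ell^2}2\coth\frac t2)}{4\cosh\frac t2}\right]dt .
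$$

We subtract $q_\nu(0)\Phi(\frac{\ell^2}2\tanh\frac t2)/(2\sinh t)$ from the integrand. Dominated convergence applies to what remains. With $y=\frac{\ell^2}2\tanh\frac t2$, the subtracted term integrates to

$$
\frac{q_\nu(0)}2\int_0^{\ell^2/2}\Phi(y)\frac{dy}y=\frac{q_\nu(0)}2\Big[\ln(2\ell^2)+\gamma_E+\frac{i\pi}2\Big]+o(1),
$$

where $\gamma_E$ is Euler's constant. This follows by parts from $\int_0^\infty y^s\Phi'(y)dy=i^{-s}\Gamma(s+\frac12)/\sqrt\pi$, valid for $|s|<\frac12$. Thus

$$
\mathrm{Tr}\,\mathsf T(h_\nu)=\mathrm{Re}\left\{\frac{q_\nu(0)}2\Big[\ln(2\ell^2)+\gamma_E+\frac{i\pi}2\Big]+\int_0^\infty\frac{q_\nu(t)e^{-\nu t}-q_\nu(0)}{2\sinh t}dt\right\}+o(1). \tag{B1}
$$

The integrands of (28) and (B1) combine into a difference of squares. By (25),

$$
\frac t4|q_\nu|^2+\mathrm{Re}\,\frac{q_\nu e^{-\nu t}}{2\sinh t}=\frac1{4t}\left[\Big|\eta_\nu\Big(\frac t\kappa\Big)+\frac1{\sinh\frac t{1-\kappa}}\Big|^2-|\eta_\nu(t)|^2\right].
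$$

Summing over $\nu$ and using (26), we obtain

$$
\sum_\nu\ln\det\mathsf T(e^{h_\nu})=\frac\gamma2\big[\ln(2\kappa L^2)+\gamma_E\big]+\frac12\int_0^\infty\Big[\frac{M(t)}t-\frac\gamma{\sinh t}\Big]dt+o(1), \tag{B2}
$$

where

$$
M(t)=\frac{\cosh\frac t\kappa}{\sinh^2\frac t\kappa}-\frac{\cosh t}{\sinh^2t}+\frac1{\sinh^2\frac t{1-\kappa}}+\frac{\cos\frac{\mu t}\kappa}{\sinh\frac t{2\kappa}\,\sinh\frac t{1-\kappa}} .
$$

To evaluate the integral, we insert a factor $t^s$, integrate term by term for $\mathrm{Re}\,s>2$, and continue to $s=0$. Since $\cosh t/\sinh^2t=t^{-2}+\frac16+O(t^2)$, the first two terms of $M$ together give $\frac16\ln\kappa+O(s)$. The other two give

$$
(1-\kappa)^s\,2^{2-s}\,\Gamma(s)\zeta(s-1)+\kappa^s\,\Gamma(s)Z(s).
$$

Expanding the integrand of (11) at small $t$ shows that $Z(0)=\gamma+\frac13$. We also have $\int_0^\infty t^sdt/\sinh t=1/s+\ln2+O(s)$. The poles at $s=0$ cancel, and the integral in (B2) equals

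$$
\frac16\ln\kappa+4\zeta'(-1)+\frac13\Big(\gamma_E-\ln\frac{1-\kappa}2\Big)+Z'(0)+\Big(\gamma+\frac13\Big)(\ln\kappa-\gamma_E)-\gamma\ln2 .
$$

Substituting in (B2), Euler's constant drops out. We are left with $\gamma\ln L+C+o(1)$, with $C$ as in (10).

## References

[1] D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, *Noninteracting fermions in a trap and random matrix theory*, J. Phys. A **52**, 144006 (2019).

[2] A. R. Its, A. G. Izergin, V. E. Korepin and N. A. Slavnov, Int. J. Mod. Phys. B **4**, 1003 (1990).

[3] C. A. Tracy and H. Widom, Commun. Math. Phys. **163**, 33 (1994).

[4] G. Amir, I. Corwin and J. Quastel, Commun. Pure Appl. Math. **64**, 466 (2011).

[5] G. Del Vecchio Del Vecchio, P. Le Doussal and G. Schehr, *A transition in the hole probability at finite temperature for free fermions in $d$ dimensions*, arXiv:2605.05431.

[6] *Asymptotics of the finite-temperature Bessel kernel determinant*, arXiv:2612.32059.

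[7] N. R. Smith, D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, *Noninteracting trapped fermions in double-well potentials: inverted parabola kernel*, arXiv:2001.11706.

[8] T. Morita, *Bound on Lyapunov exponent in $c=1$ matrix model*, arXiv:1801.00967.

[9] V. Eisler, *On the Bisognano–Wichmann entanglement Hamiltonian of nonrelativistic fermions*, arXiv:2410.16433.

[10] D. J. Gross and I. R. Klebanov, Nucl. Phys. B **344**, 475 (1990).

[11] J. Distler and C. Vafa, Mod. Phys. Lett. A **6**, 259 (1991).

[12] A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001).

[13] P. Bourgade, A. Nikeghbali and A. Rouault, *Ewens measures on compact groups and hypergeometric kernels*, Séminaire de Probabilités XLIII (2011). See also S. M. Gorbunov, arXiv:2504.09732.

[14] N. S. Witte and P. J. Forrester, Nonlinearity **13**, 1965 (2000); A. Borodin and P. Deift, Commun. Pure Appl. Math. **55**, 1160 (2002).

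[15] G. Barton, Ann. Phys. **166**, 322 (1986).

[16] S.-S. Byun, S.-Y. Lee and M. Yang, *Lemniscate ensembles with spectral singularity*, arXiv:2107.07221.

[17] F. J. Dyson, Commun. Math. Phys. **47**, 171 (1976).

[18] B. M. Levitan, *Inverse Sturm–Liouville Problems* (VNU Science Press, 1987), Chapters 1 and 2.

[19] H. Widom, Adv. Math. **21**, 1 (1976).
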